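# Redesigning a data-driven sliding surface from its own closed-loop data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliding surface can be chosen from noisy data so that its stability certificate tolerates the largest disturbance bound. This paper determines what happens when that design is repeated on the data produced by the controller itself. The input matrix is known, the disturbance and nonlinearity are matched, and the experiments are long and driven by white excitation. The plant is linear, or polynomial with a linear reaching law and Gaussian data. With one input and an odd contractive reaching law, the surfaces converge to a limit whose poles do not depend on the plant. With any number of inputs and one-step reaching, they converge to a minimum-time deadbeat surface. The signal-to-noise ratios required by the certificate then converge to the controllability indices, multiplied by an explicit factor in the polynomial case.

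## 1 Introduction

Direct data-driven methods compute a controller, together with a stability certificate, from one batch of noisy data (De Persis & Tesi, 2020; van Waarde et al., 2022; De Persis et al., 2023). Once the controller runs, it produces more data, and it is natural to design again.

In sliding mode control (SMC), the main object to be designed is the surface. Lan et al. (2024) proposed a data-driven discrete-time SMC for plants with a known dictionary of nonlinearities and unknown coefficients. They leave the surface to the user and compare designs by the largest disturbance bound for which a semidefinite program is feasible. This suggests choosing the surface to maximize that bound. But the controller keeps the state near the surface, so the surface shapes the next batch of data. Where does repeated redesign lead, and how much noise can be tolerated there?

Existing results treat neighbouring questions. Riva et al. (2026) combine data-driven model-reference control with sliding modes. Bisoffi et al. (2021) show that more data need not help under an energy bound on the noise. Peregudin & Dinh (2026a) find exact noise ceilings for scalar plants, and Peregudin & Dinh (2026b) relate noise tolerance to experiment duration. Tsiamis et al. (2022) connect the controllability index with sample complexity. Alternating identification and control is a classical idea (Van den Hof & Schrama, 1995). To our knowledge, the dynamics of maximally noise-tolerant redesign have not been determined.

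The contributions below assume a known input matrix, matched uncertainty and white excitation, and concern the limit of long experiments.

- For a single-input linear plant with stable poles and none on the unit circle, the best surface from open-loop data is found in closed form. Its poles are the critical points of the Blaschke product of the stable poles, together with the reflected unstable poles (Theorem 3.1).
- With one input and any odd contractive reaching law, redesign converges from every admissible surface. For a linear plant of order $n$, the limiting tolerance is the root-mean-square value of the sliding variable divided by $\sqrt n$ (Theorem 3.2).
- With any number of inputs and one-step reaching, redesign converges geometrically to a minimum-time deadbeat surface, whose data have the least covariance determinant. For linear plants, the required signal-to-noise ratios converge to the controllability indices (Theorem 3.3), even if old data are pooled with new (Proposition 3.2).

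Theorems 3.2 and 3.3 also cover full polynomial dictionaries when the reaching law is linear and the excitation is Gaussian.

Section 2 sets up the problem, Section 3 proves the results, Section 4 evaluates them on two examples, and Section 5 concludes.

## 2 Problem description

Consider the plant

$$x(k+1)=\mathcal A Z(x(k))+B\big(u(k)+w(k)\big),\qquad Z(x)=\begin{bmatrix}x\\ Q(x)\end{bmatrix},\tag{1}$$

with $x\in\mathbb R^n$, $u,w\in\mathbb R^m$ and $m<n$. The matrix $B$ and the function $Q$ are known, and $\mathcal A=[A,\ A_q]$ is unknown.

**Assumption 2.1.** $B$ has rank $m$, $(A,B)$ is controllable, and $\operatorname{im}A_q\subseteq\operatorname{im}B$. The function $Q$ is $C^1$, and $Q$ and its Jacobian vanish at the origin.

An experiment of length $T$ gives matrices $X_0,X_1,Z_0,U_0,W_0$ with columns $x(k),x(k+1),Z(x(k)),u(k),w(k)$, for $0\le k<T$. The matrix $W_0$ is not measured, and the design uses the bound $W_0W_0^\top\preceq T\delta^2I$. Suppose that $\Sigma_Z=Z_0Z_0^\top/T$ is invertible. The estimate $\hat{\mathcal A}=(X_1-BU_0)Z_0^\dagger$ satisfies

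$$\mathcal A=\hat{\mathcal A}+B\Delta,\qquad \Delta=-W_0Z_0^\dagger,\qquad \Delta\Sigma_Z\Delta^\top\preceq\delta^2I.\tag{2}$$

As in De Persis et al. (2023), robustness is required for every $W_0$ satisfying the bound, and hence for the whole ellipsoid in (2).

A *surface* is a matrix $N\in\mathbb R^{m\times n}$ with $NB=I$, and $s=Nx$ is its sliding variable. The controller is

$$u=-N\hat{\mathcal A}Z(x)+f(s)+v,\tag{3}$$

where $v$ is a dither. The reaching law $f$ is odd and has Lipschitz constant $\theta<1$. The choice $f=0$ is *one-step reaching*. Lan et al. (2024) use $f(s)=[(1-q)\operatorname{sech}(\sigma s)-\rho]s$, and their values $q=0.1$, $\rho=0.5$ give $\theta\le0.75$.

The *redesign loop* starts from a surface $N_0$ and an initial estimate. In round $j=0,1,\dots$, controller (3) is run with $N_j$ for $T$ steps from $x(0)=0$. These data give a new estimate and the most noise-tolerant surface $N_{j+1}$, which is defined in Section 3.1. The loop is studied under the following assumption.

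**Assumption 2.2.** The sequences $v$ and $w$ are independent of each other, i.i.d. over times and rounds, and symmetric with all moments finite. The excitation $\xi=v+w$ has covariance $S\succ0$. One of the following holds.

- (L) $Z(x)=x$. In this case put $d=1$.
- (P) $Z$ lists all monomials of degrees $1,\dots,d$, the law $f$ is linear, and $\xi$ is Gaussian.

The energy bound then holds with probability tending to one whenever $\operatorname{cov}(w)\prec\delta^2I$.

## 3 Data-driven sliding surface design

Put $F_N=(I-BN)A$. By (2), this matrix is known exactly from the data. Equations (1)–(3) give

$$x(k+1)=F_Nx(k)+Bs(k+1),\qquad s(k+1)=f(s(k))+\xi(k)+\Delta Z(x(k)).\tag{4}$$

The first identity holds along every trajectory of (1), whatever the input. Call $N$ *admissible* if $F_N$ is Schur. With $\zeta$ denoting the unit delay,

$$x=G_N(\zeta)s,\qquad G_N(\zeta)=(I-\zeta F_N)^{-1}B.$$

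Let $H$ be the leading $n\times n$ block of $\Sigma_Z^{-1}$. The *tolerance* of an admissible surface is

$$\tau(N)=\|H^{1/2}G_N\|_\infty^{-1}.$$

To interpret it, note that (2) gives $|\Delta Z(x)|\le\delta|H^{1/2}x|+o(|x|)$. By the small-gain theorem, the test

$$\delta<(1-\theta)\,\tau(N)\tag{5}$$

certifies local exponential stability of (4), with $\xi=0$, for all $\Delta$ in the ellipsoid. For $f=0$ the test is exact: it holds if and only if the linearized closed loops share a quadratic Lyapunov function (Packard & Doyle, 1990). Here $\Delta Z(x)$ is treated as a state-dependent term, and no theorem of Lan et al. (2024) is used.

Throughout, $\int$ denotes the mean over the unit circle, and $\kappa_1\ge\dots\ge\kappa_m$ are the controllability indices of $(A,B)$. After changes of state and input coordinates (Brunovský, 1970), the state consists of delayed outputs,

$$x(k)=\big(y_i(k-l)\big)_{1\le i\le m,\ 0\le l<\kappa_i}.$$

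In these coordinates, $B$ acts on the entries $y_i(k)$, and $A=J+BK$ with $J$ the shift. Put $V(\zeta)=(I-\zeta J)^{-1}B$. Surfaces correspond bijectively to polynomial matrices $\Pi_N=NV$ with $\Pi_N(0)=I$ whose $i$th column has degree below $\kappa_i$. Moreover,

$$G_N=V\Pi_N^{-1}.$$

For $m=1$, we have $V=(1,\zeta,\dots,\zeta^{n-1})^\top$, and the *sliding poles* are the roots of $z^{n-1}\Pi_N(1/z)$.

### 3.1 The best surface for given data

For $H\succ0$, let $x(0)^\top Px(0)$ be the minimum of $\sum_{k\ge0}x(k)^\top Hx(k)$ for the linear system $(A,B)$. Then $P$ is the positive definite solution of

$$P=H+A^\top P_0A,\qquad P_0=P-PB(B^\top PB)^{-1}B^\top P.$$

Since $P_0B=0$, the estimate of $A$ gives the same solution. Define

$$\mathsf M(H)=B^\top PB,\qquad \mathsf N(H)=\mathsf M(H)^{-1}B^\top P.$$

Both maps are smooth, and $\mathsf N$ is unchanged when $H$ is scaled.

This is the quadratic surface design of Utkin & Young (1978), with the weight supplied by the data. The same weight underlies robustness-promoting regularization in data-driven LQR (Dörfler et al., 2022). The next lemma is a form of the classical return-difference identity.

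**Lemma 3.1.** *The surface $\mathsf N(H)$ is admissible. Write $M=\mathsf M(H)$, and for admissible $N$ put $L=\mathsf N(H)G_N$. On the unit circle,*

$$G_N^*HG_N=L^*ML,\qquad \int G_N^*HG_N=M+\int(L-I)^*M(L-I).\tag{6}$$

*Also, $L\equiv I$ if and only if $N=\mathsf N(H)$. Hence $\mathsf N(H)$ maximizes $\tau$, and the maximum is $\lambda_{\max}(M)^{-1/2}$.*

*Proof.* With $F=F_{\mathsf N(H)}$, the Riccati equation reads $P=H+F^\top PF$, so $F$ is Schur.

For any admissible $N$, the relations $G_N=B+\zeta F_NG_N$ and $P_0B=0$ give

$$G_N^*P_0G_N=G_N^*A^\top P_0AG_N=G_N^*(P-H)G_N.$$

Since $P-P_0=\mathsf N(H)^\top M\,\mathsf N(H)$, the first identity follows. The second holds because $L$ is analytic on the closed disc and $L(0)=I$.

Finally, $NG_N\equiv I$. Thus $L\equiv I$ means $(\mathsf N(H)-N)F_N^kB=0$ for all $k$. Controllability gives $N=\mathsf N(H)$. ∎

We call $\mathsf N(H)$ the *best surface*. For $m=1$ it is the unique maximizer. For $m>1$, (6) shows that it is the only one that remains optimal when $\delta^2I$ is replaced by any other positive definite noise bound. In Brunovský coordinates, the lemma gives the spectral factorization

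$$V^*HV=\Pi_{\mathsf N(H)}^*\,\mathsf M(H)\,\Pi_{\mathsf N(H)}.\tag{7}$$

The following bound explains the need for dither. It holds for every dictionary and every finite record starting at rest.

**Proposition 3.1.** *Under Assumption 2.1, if $x(0)=0$ and $\Sigma_Z\succ0$, every admissible surface satisfies*

$$n\,\tau(N)^2\le\frac1T\sum_{k<T}|Nx(k)|^2.$$

*Proof.* By the Schur complement, $H\succeq T(X_0X_0^\top)^{-1}$. Since $x=G_Ns$ from zero initial conditions,

$$nT\le\sum_{k<T}x(k)^\top Hx(k)\le\tau(N)^{-2}\sum_{k<T}|s(k)|^2.\qquad∎$$

With an exact model, no dither and $|w|\le\delta$, the controller holds $|s|\le\delta/(1-\theta)$. Data recorded from rest inside this band can therefore never pass test (5) for the same surface.

### 3.2 The surface selected by open-loop data

Let $a_1,\dots,a_r$ be a list in the open unit disc that is closed under conjugation. Put

$$p_s(\zeta)=\prod_i(1-a_i\zeta),\qquad b(z)=\prod_i\frac{z-a_i}{1-\bar a_iz}.$$

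If the entries of $g$ form a basis of $\{h/p_s:\deg h<r\}$, then on the unit circle

$$g^*\Big(\int gg^*\Big)^{-1}g=\sum_i\frac{1-|a_i|^2}{|1-a_i\zeta|^2}=|b'(\zeta)|.\tag{8}$$

Indeed, the left side does not depend on the basis, and the orthonormal Takenaka–Malmquist basis gives the sum. This identity is familiar from variance formulas in identification (Ninness & Hjalmarsson, 2004).

We also use the following standard fact (Garcia et al., 2018). The Blaschke product $b$ has $r-1$ critical points $z_i$ in the disc, counted with multiplicity, and for a constant $C\ne0$,

$$b'(z)=C\,p_s(z)^{-2}\prod_i(z-z_i)(1-\bar z_iz).\tag{9}$$

**Theorem 3.1.** *Let Assumption 2.1 hold with $m=1$, $Z(x)=x$ and $x(0)=0$. Let $u+w$ be i.i.d. with a density, mean zero and variance $S$. Suppose that the eigenvalues of $A$ are $a_1,\dots,a_r$ inside the unit circle, with $r\ge1$, and $a_{r+1},\dots,a_n$ outside it. Almost surely, as $T\to\infty$, the sliding poles of the best surface converge to*

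$$z_1,\dots,z_{r-1},\quad 1/\bar a_{r+1},\dots,1/\bar a_n,$$

*and its tolerance satisfies*

$$\frac S{\tau^2}\longrightarrow\prod_{i>r}|a_i|^2\cdot\exp\int\log|b'|.$$

*Proof.* We first find the limit of $H$, following the usual analysis of autoregressions (Lai & Wei, 1983). Split the plant into a stable part $(A_s,B_s)$ and an antistable part $(A_u,B_u)$. All limits below hold almost surely.

Put $g=(I-\zeta A_s)^{-1}B_s$. The ergodic theorem gives $T^{-1}\sum_{k<T}x_sx_s^\top\to\Sigma_s=S\int gg^*$, and $x_s(k)=o(\sqrt k)$. Also,

$$A_u^{-k}x_u(k)\to\eta=\sum_{i\ge0}A_u^{-i-1}B_u\big(u(i)+w(i)\big).$$

By controllability, $\eta$ has a density and $A_u$ has a cyclic vector. The noncyclic vectors form a proper algebraic set, so $\eta$ is almost surely cyclic. Hence

$$\Xi=\sum_{l\ge1}(A_u^{-l}\eta)(A_u^{-l}\eta)^\top\succ0.$$

With $D_T=\operatorname{diag}(T^{-1/2}I,A_u^{-T})$, we obtain $D_TX_0X_0^\top D_T^\top\to\operatorname{diag}(\Sigma_s,\Xi)$. The off-diagonal block vanishes in the limit because it is $O(T^{-1/2}\max_{k<T}|x_s(k)|)$. Since $\sqrt T D_T\to\operatorname{diag}(I,0)$, it follows that $H\to\operatorname{diag}(\Sigma_s^{-1},0)$.

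Let $p(\zeta)=\det(I-\zeta A)$, so that $V=p\,(I-\zeta A)^{-1}B$. By (8) and (9), uniformly on the circle,

$$V^*HV\to\frac{|p|^2|b'|}{S}=\frac{|C|}{S}\prod_{i>r}|a_i|^2\prod_{i<r}|1-\bar z_i\zeta|^2\prod_{i>r}|1-\zeta/\bar a_i|^2.$$

The limit is positive, and (9) gives $|C|=\exp\int\log|b'|$.

By (7), $\log\mathsf M(H)$ is the mean of $\log V^*HV$, and $\log\Pi_{\mathsf N(H)}$ is its part with positive Fourier indices. These Fourier coefficients converge, which proves both claims. ∎

### 3.3 The redesign loop for long experiments

Let $\bar s$ be the stationary solution of $\bar s(k+1)=f(\bar s(k))+\xi(k)$. Since $f$ is an odd contraction, $\bar s$ is a function of the past excitation. It is ergodic and symmetric, and has all moments.

Comparison with the solution started from zero gives $\|\mathbb E\,\bar s(k)\bar s(0)^\top\|\le\theta^k\,\mathbb E|\bar s|^2$. Thus $\bar s$ has a continuous spectral density $\varphi$. Define

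$$\Sigma(N)=\int G_N\varphi\,G_N^*.$$

This is the covariance of $\bar x=G_N\bar s$, and it is positive definite. To see this, suppose $h^\top\bar x=0$ almost surely. Independence of the latest excitation gives $h^\top B=0$, and then $h^\top F_N\bar x=0$. Iterating and using controllability gives $h=0$.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold. Suppose that, as $T\to\infty$, the initial surface converges in probability to an admissible $N_0$, and the initial estimate has $\Delta=O_P(T^{-1/2})$. For each fixed $j$, the surface and tolerance produced in round $j$ converge in probability to $N_{j+1}$ and $\tau_j$, where*

$$\Sigma_j=\Sigma(N_j),\quad N_{j+1}=\mathsf N(\Sigma_j^{-1}),\quad M_j=\mathsf M(\Sigma_j^{-1}),\quad \tau_j^{-2}=c\,\lambda_{\max}(M_j),\tag{10}$$

*and*

$$c=\binom{n/2+1+\ell}{\ell},\qquad \ell=\Big\lfloor\frac{d-1}2\Big\rfloor.$$

*In particular, $c=1$ in case (L).*

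*Proof.* Consider a round run with $\hat N\to N$ and $\Delta=O_P(T^{-1/2})$. The impulse response of $G_{\hat N}$ converges in $\ell^1$, in probability, to that of $G_N$. Let $(x^\circ,s^\circ)$ solve (4) with this surface and $\Delta=0$. Since all moments are finite, $\max_{k\le T}|x^\circ(k)|=O_P(T^{1/(4d)})$.

As long as $|x-x^\circ|\le1$, we have $|\Delta Z(x)|=O_P(T^{-1/4})$. Contraction then bounds $|s-s^\circ|$, and hence $|x-x^\circ|$, by $O_P(T^{-1/4})$ up to the next step, uniformly in time. Induction on $k$ gives $\max_{k\le T}|x-x^\circ|\to0$ in probability.

Young's convolution inequality now gives $T^{-1}\sum_{k<T}|x-\bar x|^p\to0$ in probability for every $p\ge1$. By the ergodic theorem,

$$\Sigma_Z\to\mathbb E\,Z(\bar x)Z(\bar x)^\top\succ0.$$

The martingale $W_0Z_0^\top$ has total conditional variance $O_P(T)$. Hence the new estimate again has $\Delta=O_P(T^{-1/2})$.

It remains to show that the limit of $H$ is $c\,\Sigma(N)^{-1}$; induction on the rounds then finishes the proof. This is immediate in case (L). In case (P), the limit satisfies

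$$a^\top Ha=\max\{(a^\top\nabla h(0))^2:\ h\in\operatorname{span}Z,\ \mathbb E\,h(\bar x)^2\le1\}.$$

The span is invariant under linear substitutions, so take $\Sigma(N)=I$. Rotational symmetry then gives $H=cI$ for some $c$.

Even polynomials are orthogonal to odd ones and have zero gradient at the origin. Therefore $c=\sum_{|\alpha|\le d}(\partial_1h_\alpha(0))^2$, where $h_\alpha$ are the orthonormal Hermite polynomials. In one variable,

$$\sum_kh_k(0)^2t^k=(1-t^2)^{-1/2},\qquad\sum_kh_k'(0)^2t^k=t(1-t^2)^{-3/2}.$$

So $c$ is the sum of the coefficients of $t(1-t^2)^{-n/2-1}$ up to degree $d$, which is the stated binomial coefficient. ∎

The remaining results concern recursion (10), so $T\to\infty$ is taken before $j\to\infty$. The loop is defined whether or not test (5) is passed. What may be lost during redesign is the certificate.

### 3.4 Convergence with one input

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold with $m=1$. From every admissible $N_0$, recursion (10) converges to the same admissible surface $N_\infty$. Its sliding poles depend only on $n$ and the spectral density of $\bar s$, and*

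$$\tau_j^2\longrightarrow\frac{\mathbb E\,\bar s^2}{c\,n}.$$

*If $f(s)=as$, all sliding poles of $N_\infty$ equal $a$.*

*Proof.* Let $\nu$ be the probability measure on the circle with density proportional to $\varphi$. By (7), $\Sigma_{j+1}$ is a positive multiple of $\mathcal T(\Sigma_j)$, where

$$\mathcal T(R)=n\int\frac{VV^*}{V^*R^{-1}V}\,d\nu.$$

This map depends only on $n$ and $\nu$. It is the scatter iteration of Tyler (1987), which also appears in the computation of balanced metrics (Donaldson, 2009). For completeness we give the standard convergence argument (cf. Kent & Tyler, 1988).

Define the scale-invariant function

$$\Psi(R)=\log\det R+n\int\log(V^*R^{-1}V)\,d\nu.$$

For $R'=\mathcal T(R)$, Jensen's inequality gives

$$\int\log\frac{V^*R'^{-1}V}{V^*R^{-1}V}\,d\nu\le\log\frac{\operatorname{tr}(R'^{-1}R')}{n}=0.$$

Also $\operatorname{tr}(R^{-1}R')=n$, so $\det R'\le\det R$, with equality only if $R'=R$. Thus $\Psi$ decreases strictly except at fixed points.

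For a unit vector $h$, we have $|h^\top V|^2\le n$. Mahler's coefficient bound gives $\int\log|h^\top V|\ge-(n-1)\log2$. Since $\nu$ has bounded density, $\int\log|h^\top V|\,d\nu$ is bounded below uniformly in $h$. On the set $\det R=1$, therefore,

$$\Psi(R)\ge n\log\lambda_{\max}(R^{-1})-\text{const}.$$

The iterates, scaled to unit determinant, stay in a compact set, and every limit point is fixed.

Let $R_1,R_2$ be fixed points. Scale them so that $R_2-R_1\succeq0$ has a null vector $h$. Then

$$0=\int|h^\top V|^2\Big(\frac1{V^*R_2^{-1}V}-\frac1{V^*R_1^{-1}V}\Big)d\nu.$$

The integrand is nonnegative, and $h^\top V\ne0$ almost everywhere. The two denominators thus agree $\nu$-almost everywhere, so $R_1=\mathcal T(R_1)=\mathcal T(R_2)=R_2$.

It follows that $N_j\to N_\infty$, and by continuity $\Sigma_j\to\Sigma_\infty$ and $M_j\to M_\infty$. At the limit, (6) gives

$$n=\operatorname{tr}(\Sigma_\infty^{-1}\Sigma_\infty)=\int G_{N_\infty}^*\Sigma_\infty^{-1}G_{N_\infty}\,\varphi=M_\infty\,\mathbb E\,\bar s^2.$$

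This proves the formula for the tolerance.

Finally, let $f(s)=as$, so that $\varphi=S/|1-a\zeta|^2$. Take $\Pi_N=(1-a\zeta)^{n-1}$. Identity (8), applied to $g=V/(1-a\zeta)^n$, shows that $V^*\Sigma(N)^{-1}V$ is proportional to $|\Pi_N|^2$. Uniqueness of the spectral factor in (7) makes $N$ a fixed point, so $N=N_\infty$. ∎

In case (L), the loop therefore approaches equality in Proposition 3.1.

### 3.5 Convergence with several inputs

Now take $f=0$, so that $\varphi\equiv S$. If $S=\sigma^2I$, test (5) in round $j$ reads $\sigma^2/\delta^2>c\,\lambda_{\max}(SM_j)$. The eigenvalues of $cSM_j$ are thus the signal-to-noise ratios required in the different input directions.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold with $f=0$. From every admissible $N_0$, recursion (10) has the following properties.*

1. *The surfaces converge, and $\limsup_j\|N_j-N_\infty\|^{1/j}\le1-1/\kappa_1$.*
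2. *$F_{N_\infty}$ is nilpotent with Jordan blocks of sizes $\kappa_1,\dots,\kappa_m$. It brings every state to the origin in the fewest steps possible for $(A,B)$.*
3. *$\det\Sigma_j$ is nonincreasing and tends to the minimum of $\det\Sigma(N)$ over admissible surfaces.*
4. *The eigenvalues of $SM_j$ converge to $\kappa_1,\dots,\kappa_m$. In particular, if $S=\sigma^2I$, then $\tau_j^2\to\sigma^2/(c\kappa_1)$.*

*Proof.* The recursion commutes with changes of state and input coordinates. It is unchanged when $A$ is replaced by $A+BK$. Work in Brunovský coordinates. Multiplying $y$ by a constant invertible lower triangular matrix preserves their form, so a Cholesky factorization lets us take $S=I$.

*Step 1: descent.* Define

$$\gamma(N)=n-\operatorname{tr}\mathsf M(\Sigma(N)^{-1}).$$

Taking traces in (6), with $H=\Sigma(N)^{-1}$, shows that $\gamma(N)\ge0$, with equality exactly at fixed points of (10). It also gives $\operatorname{tr}(\Sigma_j^{-1}\Sigma_{j+1})=\operatorname{tr}M_j$. As in the log-det method (Fazel et al., 2003), concavity yields

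$$\log\det\Sigma_{j+1}\le\log\det\Sigma_j-\gamma(N_j).\tag{11}$$

*Step 2: compactness up to symmetry.* Sublevel sets of $\det\Sigma(N)$ can be unbounded, so we first remove a symmetry. Consider substitutions

$$\tilde y=(I+U(\zeta))y,\qquad U_{ii'}\in\operatorname{span}\{\zeta^l:1\le l\le\kappa_{i'}-\kappa_i\}.\tag{12}$$

They form a group. Each induces a state transformation $\Lambda$, defined by $\Lambda V=V(I+U)$, with

$$\det\Lambda=1,\qquad\Lambda B=B,\qquad\operatorname{im}(\Lambda J\Lambda^{-1}-J)\subseteq\operatorname{im}B.$$

Hence $N\mapsto N\Lambda^{-1}$ commutes with (10) and preserves $\det\Sigma$, $M$ and $\gamma$.

In the stationary closed loop, put $Y_l=(y_i(k-l))_{i:\kappa_i>l}$. Let $D_l$ be the error covariance in the linear regression of $Y_l$ on $Y_{l+1},\dots,Y_{\kappa_1-1}$. The vector $y(k-l)$ is the sum of a term determined by the past and an independent innovation of covariance $I$. Hence $D_l\succeq I$, and

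$$\det\Sigma=\prod_l\det D_l\ge1,\qquad D_l\preceq(\det\Sigma)I.$$

The bound $\det\Sigma\ge1$ is attained by $\Pi_N=I$. With (11), it implies $\gamma(N_j)\to0$.

Take $l=\kappa_i-1$. The regression residual of $y_i(k-l)$ involves the other outputs $y_{i'}$ only at the additional lags $1,\dots,\kappa_{i'}-\kappa_i$. These residuals therefore define a substitution (12) in which every $\tilde y_i$ has variance at most $\det\Sigma$. By stationarity, the transformed covariance satisfies

$$\operatorname{tr}\tilde\Sigma\le n\det\Sigma,\qquad\det\tilde\Sigma=\det\Sigma\ge1.\tag{13}$$

Thus the matrices $\tilde\Sigma_j$ lie in a compact set of positive definite matrices.

The equation $\Sigma=F_N\Sigma F_N^\top+BB^\top$ and the identity $NF_N=0$ give $N=B^\top\Sigma^{-1}$. So along a subsequence, the transformed pairs $(\tilde N_j,\tilde\Sigma_j)$ converge to a pair $(N_*,\Sigma_*)$ satisfying the same Lyapunov equation. Controllability and $\Sigma_*\succ0$ make $F_{N_*}$ Schur. By continuity, $\gamma(N_*)=0$, so $N_*$ is a fixed point.

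*Step 3: classification of fixed points.* At any fixed point $N$, choose state coordinates with $\Sigma(N)=I$, and write $F=F_N$. Then

$$N=B^\top,\qquad B^\top B=I,\qquad B^\top F=0,\qquad FF^\top+BB^\top=I.$$

Since $N=\mathsf N(I)$, the Riccati solution satisfies $P=I+F^\top PF$ and $PB=BM$. Therefore $P$ commutes with $BB^\top$, and hence with $FF^\top$. Using $FF^\top F=F$, we obtain

$$FP=F+FF^\top PF=F+PF.$$

If $Ph=\mu h$ with $h\ne0$, it follows that

$$PFh=(\mu-1)Fh,\qquad(\mu-1)|h|^2=(Fh)^\top P\,Fh=(\mu-1)|Fh|^2.$$

Recall that $P\succeq I$. If $\mu=1$, then $Fh=0$. If $\mu>1$, then $F$ maps the $\mu$-eigenspace isometrically into the $(\mu-1)$-eigenspace. All eigenvalues of $P$ are consequently positive integers.

Make an orthogonal change of input so that $M=\operatorname{diag}(\mu_i)$, in decreasing order. The columns $b_i$ of $B$ are then orthonormal eigenvectors of $P$, and $F^{\mu_i}b_i=0$.

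The vectors $F^lb_i$, for $0\le l<\mu_i$, are orthonormal. Indeed, two of them with different eigenvalues are orthogonal. For two with the same eigenvalue and $l\le l'$, isometry and $B^\top F=0$ give

$$\langle F^lb_i,F^{l'}b_{i'}\rangle=\langle b_i,F^{l'-l}b_{i'}\rangle=0\quad\text{unless }(i,l)=(i',l').$$

By controllability, they form a basis. This is the decomposition into truncated shifts familiar from Halmos & Wallen (1970).

In this basis $(F,B)$ is in Brunovský form, so $\mu_i=\kappa_i$, and $\Pi_N=I$, $\Sigma=I$, $S=I$. By Step 2, $N$ minimizes $\det\Sigma$. The matrix $F$ is the pure shift. No input can remove an entry already in a chain sooner than the shift does, so $F$ is minimum-time deadbeat.

*Step 4: convergence.* Use the coordinates of Step 3 at $N_*$. Parametrize nearby surfaces by

$$(\Pi_N)_{ii'}=I_{ii'}+\sum_{l=1}^{\kappa_{i'}-1}\varepsilon_{ii'l}\,\zeta^l.$$

To first order in $\varepsilon$, the output $y=\Pi_N^{-1}\bar s$ has covariance $I$ at lag zero, and

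$$\mathbb E\,y_i(k)y_{i'}(k-l)=-\varepsilon_{ii'l}\qquad(1\le l<\kappa_{i'}).$$

There are $\min(\kappa_i,\kappa_{i'}-l)$ pairs of state entries, from chains $i$ and $i'$, whose lags differ by $l$ in this order. The coefficient of $\zeta^l$ in $(V^*\Sigma^{-1}V)_{ii'}$ is therefore $\min(\kappa_i,\kappa_{i'}-l)\,\varepsilon_{ii'l}$ to first order.

On the right side of (7), the same coefficient is $\kappa_i\varepsilon^+_{ii'l}$, where $\varepsilon^+$ describes the next surface. Hence

$$\varepsilon^+_{ii'l}=\min\Big(1,\frac{\kappa_{i'}-l}{\kappa_i}\Big)\varepsilon_{ii'l}+O(|\varepsilon|^2).$$

Write $\varepsilon=(\varepsilon',\varepsilon'')$, where $\varepsilon'$ collects the entries with $l\le\kappa_{i'}-\kappa_i$. These have multiplier $1$. All other multipliers lie in $[0,1-1/\kappa_1]$.

The subspace $\varepsilon''=0$ is the orbit of $\Pi_N=I$ under (12), so it consists of fixed points. The recursion is smooth. For every $0<\beta<1/\kappa_1$, the mean value theorem therefore gives a ball about zero on which

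$$|\varepsilon''^{\,+}|\le(1-1/\kappa_1+\beta)|\varepsilon''|,\qquad|\varepsilon'^{\,+}-\varepsilon'|\le\beta|\varepsilon''|.$$

Every orbit starting close enough to zero stays in this ball and converges to a fixed point, at rate at most $1-1/\kappa_1+\beta$.

By Step 2, some $\tilde N_j$ is close enough. Its orbit is a fixed linear transformation of $N_j,N_{j+1},\dots$. Since $\beta$ is arbitrary, claim 1 follows. Claims 2–4 follow from (11), Step 3 and continuity. ∎

Thus, when $S=\sigma^2I$, the certificate holds in all late rounds if $\sigma^2/\delta^2>c\kappa_1$. It fails in all late rounds if $\sigma^2/\delta^2<c\kappa_1$, however large its initial margin was.

Keeping the old data does not change this threshold, as long as a single energy bound is imposed on the whole record.

**Proposition 3.2.** *In the setting of Theorem 3.3, case (L), replace $\Sigma_j$ in (10) by the pooled covariance $\bar\Sigma_j=(j+1)^{-1}\sum_{i\le j}\Sigma(N_i)$. The eigenvalues of $SM_j$ still converge to $\kappa_1,\dots,\kappa_m$.*

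*Proof.* Normalize as above. Put $\gamma_j=n-\operatorname{tr}M_j$ and $L_i=N_{j+1}G_{N_i}$. By (6),

$$\gamma_j=\frac1{j+1}\sum_{i\le j}\operatorname{tr}\int(L_i-I)^*M_j(L_i-I)\ge0.\tag{14}$$

Concavity gives $\log\det\bar\Sigma_{j+1}\le\log\det\bar\Sigma_j-\gamma_j/(j+2)$.

The matrix $\bar\Sigma_j$ is the covariance of a process obtained by choosing one of the $j+1$ closed loops at random. The regression argument of Step 2 applies to that process, so (13) holds. In particular, $\sum_j\gamma_j/(j+2)<\infty$. Along a subsequence, $\gamma_j\to0$ and the transformed covariances $\tilde\Sigma_j$ converge to some $\Sigma_*\succ0$.

We have $G_{N_i}=G_{N_{j+1}}L_i$. In the transformed coordinates, compactness bounds $G_{N_{j+1}}$ and $M_j^{-1}$ uniformly. So (14) and the Cauchy–Schwarz inequality give

$$\|\tilde\Sigma_j-\Sigma(\mathsf N(\tilde\Sigma_j^{-1}))\|=O(\sqrt{\gamma_j}+\gamma_j).$$

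Hence $\Sigma_*$ is the covariance of a fixed point, and $\det\Sigma_*=1$ by Step 3. Monotonicity gives $\det\bar\Sigma_j\to1$.

Now (13) and the arithmetic–geometric mean inequality force $\tilde\Sigma_j\to I$. Therefore $M_j\to\mathsf M(I)=\operatorname{diag}(\kappa_i)$. ∎

## 4 Numerical examples

The values below are evaluations of the limiting formulas, not simulations.

**Example 1.** The cart-spring system of Lan et al. (2024), linearized at the origin, has

$$A=\begin{bmatrix}1&0.02\\-0.0066&0.98\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.02\end{bmatrix}.$$

For a stable second-order system with trace $t$ and determinant $D$, equations (7) and (8) give the best sliding pole $z_1$ and the tolerance as

$$\chi:=\frac{1-z_1}{1+z_1}=\sqrt{\frac{1+D-t}{1+D+t}},\qquad\frac S{\tau^2}=(1-D)\Big(1+D+\sqrt{(1+D)^2-t^2}\Big).$$

With $f=0$, the next closed loop has $D=0$ and $t=z_1$, so each redesign replaces $\chi$ by $\sqrt\chi$. Write the surface as $\beta x_1+x_2=0$, where $\beta=100\chi/(1+\chi)$.

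| Data used | Open loop | Round 0 | Round 1 | Round 2 | Round 3 | Limit |
|---|---|---|---|---|---|---|
| New slope $\beta$ | 0.574 | 7.06 | 21.6 | 34.4 | 42.0 | 50 |
| $\tau/\sqrt S$ | 5.01 | 0.932 | 0.813 | 0.741 | 0.716 | 0.707 |

Let the applied excitation be uniform on $[-1,1]$ and $w$ uniform on $[-\delta,\delta]$, so that $S=(1+\delta^2)/3$. A long open-loop experiment then passes test (5) for every $\delta$. The limit of the redesign loop passes it only for $\delta<1/\sqrt5$.

**Example 2.** Consider four states and two inputs, with $f=0$ and $S=\sigma^2I$. For a linear plant with indices $(2,2)$, the limiting certificate requires $\sigma^2/\delta^2>2$. With indices $(3,1)$, it requires $\sigma^2/\delta^2>3$. A full cubic dictionary with Gaussian excitation has $c=4$, which raises these thresholds to $8$ and $12$. The plant coefficients enter only through the indices.

## 5 Conclusion

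For matched uncertainty and long experiments, repeatedly selecting the most noise-tolerant sliding surface has a definite limit in the settings studied here. With one input, the limiting poles are set by the spectrum of the sliding variable. With several inputs and one-step reaching, the limit is minimum-time deadbeat, and the controllability indices set the excitation needed to certify it.

Three cases remain open: several inputs with a nonzero reaching law, dictionaries outside (L) and (P), and infinitely many rounds at a fixed experiment length.
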